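# ON SURJECTIVITY AND CYCLIC MONOTONICITY IN ABSTRACT CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L$ be a vector space of $C^2$ functions on $\mathbb R^n$ which contains the quadratic polynomials. We prove that every $L$-monotone operator $T:\mathbb R^n\rightrightarrows L$ whose range is all of $L$ is $L$-cyclically monotone. No regularity of $T$ is assumed. It follows that, on a compact set, the onto $L$-maximal monotone operators are exactly the abstract subdifferentials of the proper lower semicontinuous functions. Both statements fail in the classical case of linear functions when $n\ge2$. We derive them from a theorem for families on submanifolds, which contain the isotropic quadratics and satisfy two interpolation conditions. For spaces of quadratic polynomials containing the affine functions and a positive definite form, the answer is complete: surjectivity forces cyclic monotonicity if and only if no two nonzero vectors are orthogonal for all the forms in the space. We also show that every monotone map from the real symmetric matrices to the rank-one projections is cyclically monotone, and that this is false for Hermitian matrices of every order $N\ge2$.

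*2020 Mathematics Subject Classification.* 47H05; 52A01; 49J52; 49J53.

*Key words and phrases.* Abstract convexity, abstract monotonicity, cyclic monotonicity, subdifferentials, surjectivity, quadratic minorants.

## 1. Introduction

In abstract convexity the linear functions are replaced by a family $L$ of elementary functions [21]. If $L$ contains the functions $a|x|^2+\langle b,x\rangle$ with $a\le0$, then every lower semicontinuous function on a compact set is abstract convex. Burachik and Rubinov [6] developed a theory of $L$-maximal monotone operators, and suggested that it could bring convex analysis to bear on arbitrary lower semicontinuous functions. To carry this out one has to know which of these operators come from functions. Their main example [6, Example 3.5] is maximal, is onto, and is a subdifferential. We show that, for large classes of families, the first two properties imply the third.

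An operator is contained in an abstract subdifferential exactly when it satisfies the cycle inequalities of all lengths [20, 19, 14]. Monotonicity is only the inequality of length two, and in the classical case surjectivity adds nothing to it. A rotation of the plane by a right angle is monotone and onto. In fact, every monotone operator on a compact convex subset of $\mathbb R^n$ has an onto monotone extension on that set [8].

We first prove that the abstract case is different (Theorem 3.1). Let $L$ be a vector space of $C^2$ functions on a closed submanifold of $\mathbb R^d$. Suppose that a finite dimensional subspace of $L$ contains the isotropic quadratics and satisfies two interpolation conditions. Then every onto $L$-monotone operator is $L$-cyclically monotone. The conditions hold whenever $L$ contains all quadratic polynomials. On a compact set this gives a bijection between proper lower semicontinuous functions, modulo constants, and onto $L$-maximal monotone operators (Theorem 4.1). It also shows that the extension theorem of [8] survives for the cyclically monotone operators and for no others (Corollary 4.1).

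We then determine where this phenomenon begins. For spaces of quadratic polynomials containing the affine functions and a positive definite form, Theorem 5.1 gives a necessary and sufficient condition. Among the isometry invariant spaces of polynomials on $\mathbb R^n$, $n\ge2$, which contain $|x|^2$, exactly one admits onto monotone operators that are not cyclically monotone. It is the space of isotropic quadratics (Corollary 5.1). Example 5.3 shows that a vector space cannot be replaced by a convex cone. For families which are not quadratic, we do not claim that our conditions are necessary.

The closest earlier results come from mechanism design, where $L$-monotonicity is called weak monotonicity. Saks and Yu [22] proved that it implies cyclic monotonicity when the underlying set is finite and the range of the operator is convex. See [5, 13] for further results with finitely many outcomes. For infinitely many outcomes, Archer and Kleinberg [4] add the hypothesis that local loop integrals vanish, and Carbajal and Müller [7] assume that the family is closed under certain monotonic transformations. Here the underlying set is a continuum, $L$ may be finite dimensional, and the vanishing of loop integrals is the conclusion. Maximality of abstract subdifferentials is studied in [6, 9], and representations of abstract monotone operators in [12]. A different description of classical subdifferentials which avoids cycles is given in [15].

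Section 2 collects definitions and known facts. Section 3 contains the main theorem and its proof. Section 4 applies it to abstract subdifferentials, and Section 5 treats quadratic families and gives the counterexamples.

## 2. Notation and basic facts

Let $L$ be a set of real functions on a set $X$, and let $Z\subset X$. An operator $T:Z\rightrightarrows L$, which may have empty values, is *$L$-monotone* if
$$(l-l')(x)\ge(l-l')(x')\qquad\text{whenever } l\in Tx,\ l'\in Tx'. \tag{2.1}$$
It is *$L$-maximal monotone* if, in addition, it has no proper $L$-monotone extension $Z\rightrightarrows L$. It is *$L$-cyclically monotone* if
$$\sum_{j=1}^k\,[\,l_j(x_j)-l_j(x_{j+1})\,]\ge0\qquad\text{whenever } l_j\in Tx_j,\ x_{k+1}=x_1. \tag{2.2}$$
It is *onto* if every $l\in L$ belongs to some $Tx$. For a proper function $f:Z\to\mathbb R\cup\{+\infty\}$, the *abstract subdifferential* is
$$\partial_{L,Z}f(x):=\{l\in L:\ x\text{ maximizes } l-f\text{ on } Z\}.$$
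An operator with nonempty graph is $L$-cyclically monotone if and only if it is contained in some $\partial_{L,Z}f$. The function $f$ can then be taken to be a supremum of functions $l-c$, with $l\in L$ and $c\in\mathbb R$ [19, 14].

We say that $L$ is *rigid on $Z$* if every onto $L$-monotone operator $T:Z\rightrightarrows L$ is $L$-cyclically monotone. Rigidity passes from $Z$ to its subsets. Additive constants cancel in (2.1) and (2.2), so we allow $L$ to contain them.

A bilinear form $b$, or its matrix, is called *monotone* if $b(u,u)\ge0$ for all $u$. Symmetry is not required. For such a form,
$$b(\cdot,u)=0\quad\Longleftrightarrow\quad b(u,\cdot)=0. \tag{2.3}$$
Indeed, if $b(\cdot,u)=0$, then $0\le b(v+tu,v+tu)=b(v,v)+t\,b(u,v)$ for all real $t$. The converse follows by transposition. In particular, the range of a monotone matrix is the orthogonal complement of its kernel.

We use four known results. In the first three, $A$ is a maximal monotone operator on $\mathbb R^m$, in the classical sense, whose domain is $\mathbb R^m$.

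$(F_1)$ $A$ is locally bounded, with closed graph and compact convex values. The resolvent $J:=(I+A)^{-1}$ is an everywhere defined, monotone, $1$-Lipschitz map [17, 2].

$(F_2)$ $A$ is differentiable at almost every $l_0$. This means that $A(l_0)=\{p_0\}$ and that, for some matrix $D$, we have $p=p_0+D(l-l_0)+o(|l-l_0|)$ uniformly for $p\in A(l)$ [16, 2].

$(F_3)$ As an almost everywhere defined map, $A$ has locally bounded variation, and the symmetric part of its distributional derivative is positive semidefinite [2]. The absolutely continuous part of this derivative has density $D$ [3]. The density of the singular part, with respect to its total variation, has rank one almost everywhere [1].

$(F_4)$ If $\Psi:\mathbb R^{m+1}\to\mathbb R^m$ is Lipschitz and $B$ is measurable, then [10, 3.2.11]
$$\int_{\mathbb R^m}\mathcal H^1\big(B\cap\Psi^{-1}(l)\big)\,dl=\int_B\sqrt{\det(D\Psi\,D\Psi^{\top})}.$$

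## 3. Onto abstract monotone operators

Let $X\subset\mathbb R^d$ be a $C^2$ submanifold without boundary, of dimension $n\ge1$, which is closed as a subset. The case $X=\mathbb R^n$ is included. For a vector space $L\subset C^2(X)$ we consider the following assumptions.

$(B_1)$ $L$ contains the functions $a|x|^2+\langle b,x\rangle+c$, for all $a,c\in\mathbb R$ and $b\in\mathbb R^d$.

$(B_2)$ For every $x\in X$ and all nonzero tangent vectors $h,k$ at $x$, there is $g\in L$ with $dg(x)=0$ and $d^2g(x)(h,k)\ne0$.

$(B_3)$ For all distinct $x,x'\in X$, the linear map
$$L\ni g\mapsto\big(g(x)-g(x'),\,dg(x),\,dg(x')\big)$$
has rank at least $2n$.

Each assumption passes to larger spaces.

**Remark 3.1.** The quadratic polynomials satisfy $(B_1)$–$(B_3)$ on every $X$. Their Hessians are arbitrary, and their gradients can be prescribed at two points. Geometrically, rank $2n+1$ in $(B_3)$ means that $L$ defines a totally skew embedding [11]. Quadratics on $\mathbb R^n$ reach only rank $2n$, so the weaker requirement matters.

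**Theorem 3.1.** *Let $L\subset C^2(X)$ be a vector space which has a finite dimensional subspace satisfying $(B_1)$–$(B_3)$. Then every onto $L$-monotone operator $T:X\rightrightarrows L$ is $L$-cyclically monotone.*

Inequality (2.2) involves finitely many functions, and $x\mapsto Tx\cap L'$ is onto $L'$ for every subspace $L'\subset L$. Hence we may assume that $m:=\dim L$ is finite and that $L$ itself satisfies $(B_1)$–$(B_3)$. We do so for the rest of this section, and fix an onto $L$-monotone $T$.

The idea is to regard $T^{-1}$ as a classical monotone operator, and to suppose that its derivative is not symmetric. We move along a segment in $L$ on which the selected point of $X$ stays fixed, and show that a second point must appear. There the skew parts of the two one-sided derivatives agree, much as in the Malus–Dupin theorem of optics. Assumption $(B_3)$ then forces both to vanish.

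### 3.1. The associated classical operator

Give $L$ an inner product, and define the $C^2$ map $\Phi:X\to L$ by $\langle\Phi(x),l\rangle=l(x)$. By $(B_1)$, a linear map sends $\Phi(x)$ to $(x,|x|^2)$. So $\Phi$ is a proper embedding, and no three distinct points of $\Phi(X)$ are collinear.

By (2.1), the set $\{(l,\Phi(x)):l\in Tx\}$ is monotone in the classical sense. Let $A:L\rightrightarrows L$ be a maximal monotone extension of it, and put
$$S(l):=\{x\in X:\ \Phi(x)\in A(l)\}.$$
Since $T$ is onto, $S(l)$ is never empty. By $(F_1)$, $S$ is upper semicontinuous with compact values. Inequality (2.1) holds for $x\in S(l)$ and $x'\in S(l')$.

**Lemma 3.1.** (a) *$A(l)=\operatorname{conv}\Phi(S(l))$ for every $l\in L$.*

(b) *Let $x\in X$ and $l\in L$. If $(l-l')(x)\ge(l-l')(x')$ for all $l'$ near $l$ and all $x'\in S(l')$, then $x\in S(l)$.*

(c) *If the derivative of $A$ is symmetric almost everywhere, then $T$ is $L$-cyclically monotone.*

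*Proof.* Suppose that $\langle p-\Phi(x'),l-l'\rangle\ge0$ for all $l'$ near $l$ and all $x'\in S(l')$. Given $u\in L$, choose $x_j\in S(l+u/j)$. A cluster point $\bar x$ of this sequence lies in $S(l)$ and satisfies $\langle p,u\rangle\le\langle\Phi(\bar x),u\rangle$. As $u$ is arbitrary, $p\in\operatorname{conv}\Phi(S(l))\subset A(l)$. This proves (a) and (b).

A monotone matrix of rank one is symmetric, by (2.3). Under the hypothesis of (c), the distributional derivative of $A$ is therefore symmetric and positive semidefinite, by $(F_3)$. Hence $A=\nabla\varphi$ almost everywhere, for a convex function $\varphi:L\to\mathbb R$.

Fix $l$ and a unit vector $u$. Take points $l_j\to l$ at which the two operators agree, with $(l_j-l)/|l_j-l|\to u$. A cluster point of $\nabla\varphi(l_j)$ belongs to both $A(l)$ and $\partial\varphi(l)$, and maximizes $\langle\cdot,u\rangle$ on each. So $A=\partial\varphi$. For a cycle as in (2.2) we get
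$$\varphi(l_j)-\varphi(l_{j+1})\ge(l_j-l_{j+1})(x_{j+1}),$$
and summation gives (2.2). □

### 3.2. A lemma on matrices

**Lemma 3.2.** *Let $\mathcal G$ be a vector space of symmetric $n\times n$ matrices which contains a positive definite matrix, and such that $\mathcal Gh=\mathbb R^n$ for all $h\neq0$. Let $M$ be monotone and not symmetric. Then there are a positive definite $G\in\mathcal G$ and $\tau>0$ such that*

(i) *$I-tMG$ is invertible for $0\le t\le\tau$;*

(ii) *$M_t:=(I-tMG)^{-1}M$ is not symmetric for $0\le t\le\tau$;*

(iii) *$M_\tau$ is not monotone.*

*These properties persist under small changes of $(G,\tau)$.*

*Proof.* By (2.3), $M$ vanishes on the orthogonal complement of its range $V$, and is invertible on $V$. Write its inverse on $V$ as $\Sigma+\Omega$, with $\Sigma$ symmetric positive semidefinite and $\Omega\ne0$ skew. Let $G_V$ be the compression of $G$ to $V$, and put
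$$N_t:=\Sigma-tG_V+\Omega .$$
Then $I-tMG$ is invertible if and only if $N_t$ is. In that case $M_t$ equals $N_t^{-1}$ on $V$ and vanishes on $V^\perp$. So (ii) follows from (i), and (iii) says that $\Sigma-\tau G_V$ is not positive semidefinite. Persistence is now clear. If $\Sigma$ is singular, any positive definite $G\in\mathcal G$ and any small $\tau$ will do.

Suppose that $\Sigma$ is positive definite. The largest eigenvalue of $G_V$ relative to $\Sigma$ is
$$\lambda(G)=\max\{\langle Gh,h\rangle:\ h\in V,\ \langle\Sigma h,h\rangle=1\}.$$
This function is convex on $\mathcal G$, so it is differentiable at some positive definite $G$. At this $G$ the eigenvalue $\lambda:=\lambda(G)$ is simple. Otherwise take two $\Sigma$-orthonormal eigenvectors $h,k$. The maximizers $(h\pm k)/\sqrt2$ must define the same subgradient. Thus $\langle G'h,k\rangle=0$ for all $G'\in\mathcal G$, contrary to the hypothesis.

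Let $h$ span the eigenspace. We can arrange that $\Omega h\ne0$. Indeed, if $\Omega h=0$, choose $k\in V$ with $\Omega k\neq0$, and put $h_\varepsilon:=h+\varepsilon k$. For small $\varepsilon$, the maps $G'\mapsto G'_Vh_\varepsilon$ from $\mathcal G$ onto $V$ have uniformly bounded right inverses. So there are $G_\varepsilon\to G$ in $\mathcal G$ with $(G_\varepsilon)_Vh_\varepsilon=\lambda\Sigma h_\varepsilon$. For small $\varepsilon\ne0$, $\lambda$ is still the largest eigenvalue and is still simple. We replace $(G,h)$ by $(G_\varepsilon,h_\varepsilon)$.

For $0\le t<1/\lambda$ the symmetric part of $N_t$ is positive definite, so $N_t$ is invertible. If $N_{1/\lambda}y=0$, then $\langle(\Sigma-G_V/\lambda)y,y\rangle=0$. Hence $y\in\mathbb Rh$ and $\Omega y=0$, which gives $y=0$. Therefore any $\tau$ slightly larger than $1/\lambda$ satisfies (i) and (iii). □

### 3.3. Reaching a second point

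Assume, for a contradiction, that $T$ is not $L$-cyclically monotone. By $(F_2)$ and Lemma 3.1(c), the set $E$ of points at which $A$ has a nonsymmetric derivative is not null. For $l\in E$ write $S(l)=\{s(l)\}$.

We can cover $X$ by countably many charts in which the coordinates $e_1,\dots,e_n$ are among the coordinates of $\mathbb R^d$. Thus $e_i\in L$. Gradients and Hessians will be computed in such a chart.

Let $l_0\in E$, let $x_0:=s(l_0)$, and let $D$ be the derivative of $A$ at $l_0$. Since $e_i(x)=\langle\Phi(x),e_i\rangle$, there is a linear map $K$ such that
$$x-x_0=K(l-l_0)+o(|l-l_0|)\qquad\text{for } x\in S(l).$$
Consequently $\langle Du,v\rangle=\nabla v(x_0)\cdot Ku$. This form is monotone, so by (2.3) we have $Ku=0$ whenever $\nabla u(x_0)=0$. Hence
$$x-x_0=M\nabla(l-l_0)(x_0)+o(|l-l_0|)\qquad\text{for } x\in S(l), \tag{3.1}$$
where $M$ is a monotone $n\times n$ matrix which is not symmetric.

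For $g\in L$ and $x$ in the chart, put
$$g_x:=g-\sum_{i=1}^n\partial_ig(x)\,e_i\in L .$$
Then $\nabla g_x(x)=0$ and $\nabla^2g_x=\nabla^2g$. By $(B_1)$ and $(B_2)$, Lemma 3.2 applies to $M$ and to $\mathcal G=\{\nabla^2g(x_0):g\in L\}$. By persistence, we may take $\tau$ rational and $G=\nabla^2g(x_0)$ with $g$ in a fixed countable dense subset of $L$. We may also choose a coordinate ball $U\ni x_0$, with rational center and radius, on which $g$ is convex.

There are only countably many such choices. After replacing $E$ by a subset of positive outer measure, we may assume that *the chart, $U$, $g$ and $\tau$ are the same for all points of $E$.* For $l_0\in E$ and $0\le t\le\tau$ we write
$$l_t:=l_0+t\,g_{x_0}.$$

**Lemma 3.3.** *Let $l_0\in E$. There are $r,C>0$ with the following property. If $t\in[0,\tau]$, $x\in S(l)\cap U$ and $|l-l_t|+|x-x_0|<r$, then $|x-x_0|\le C|l-l_t|$ and*
$$x-x_0=M_t\nabla(l-l_t)(x_0)+o(|l-l_t|). \tag{3.2}$$

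*Proof.* Choose an open neighborhood $O$ of $l_0$ with $S(O)\subset U$. Put $\tilde l:=l-tg_x$, so that
$$\tilde l-l_0=l-l_t+t\sum_{i=1}^n\big(\partial_ig(x)-\partial_ig(x_0)\big)e_i .$$
If $r$ is small, then $\tilde l\in O$. For $l'\in O$ and $x'\in S(l')$ we have
$$(\tilde l-l')(x)-(\tilde l-l')(x')=\big[(l-l')(x)-(l-l')(x')\big]+t\big[g_x(x')-g_x(x)\big].$$
The first bracket is nonnegative by monotonicity. So is the second, because $g_x$ is convex on $U$ and has a critical point at $x$. By Lemma 3.1(b), $x\in S(\tilde l)$. Now (3.1) gives, uniformly in $t$,
$$(I-tMG)(x-x_0)=M\nabla(l-l_t)(x_0)+o\big(|l-l_t|+|x-x_0|\big).$$
The inverses of $I-tMG$ are bounded on $[0,\tau]$. Both assertions follow after decreasing $r$. □

**Lemma 3.4.** *For every $l_0\in E$ there is $t_*\in[0,\tau]$ such that $S(l_{t_*})$ contains $x_0$ and at least one other point.*

*Proof.* The set $I_0:=\{t\in[0,\tau]:x_0\in S(l_t)\}$ is closed and contains $0$. Suppose that $S(l_t)=\{x_0\}$ for all $t\in I_0$. If $t\in I_0$ and $t'\in[0,\tau]$ is near $t$, then $S(l_{t'})$ lies in $U$, within distance $r$ of $x_0$. Lemma 3.3, with parameter $t'$ and $l=l_{t'}$, gives $S(l_{t'})=\{x_0\}$. So $I_0$ is relatively open, and therefore $\tau\in I_0$.

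Let $u\in L$ and $x_\varepsilon\in S(l_\tau+\varepsilon u)$, with $\varepsilon\downarrow0$. Then $x_\varepsilon\to x_0$, and $u(x_\varepsilon)\ge u(x_0)$ by monotonicity. From (3.2) we obtain $\nabla u(x_0)\cdot M_\tau\nabla u(x_0)\ge0$. Since $\nabla u(x_0)$ is arbitrary, this contradicts Lemma 3.2(iii). □

The points found in Lemma 3.4 form a null set, so $(F_2)$ says nothing about them. The next lemma shows that one of them is regular in another sense.

**Lemma 3.5.** *We can choose $l_0\in E$, and $t_*$ as in Lemma 3.4, so that $l_*:=l_{t_*}$ has the following properties. The set $A(l_*)$ is a nondegenerate segment. For some $p$ in its relative interior, $J$ is differentiable at $l_*+p$, with derivative of rank at least $m-1$.*

*Proof.* For each $l\in E$ choose a number $t(l)$ as in Lemma 3.4. No measurability is needed. Put
$$l^\sharp:=l+t(l)\,g_{s(l)},\qquad\psi(l):=(l^\sharp,t(l)).$$
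We claim that for each $l_0\in E$ there is an integer $k$ such that
$$|l-l_0|\le k\,|\psi(l)-\psi(l_0)|\qquad\text{for all } l\in E\text{ with }|l-l_0|\le1/k. \tag{3.3}$$
Take $l$ so close to $l_0$ that $|l-l_0|<r/2$ and $|s(l)-x_0|<r/2$. If $|\psi(l)-\psi(l_0)|\ge r/2$, the inequality is clear. Otherwise Lemma 3.3 applies to $s(l)\in S(l^\sharp)$, and gives $|s(l)-x_0|\le C|l^\sharp-l_0^\sharp|$. Since $l=l^\sharp-t(l)g_{s(l)}$ and $x\mapsto g_x$ is locally Lipschitz, the claim follows.

Split $E$ according to the value of $k$, and then into countably many sets of diameter at most $1/k$. One of these sets, say $E'$, has positive outer measure. By (3.3), $\psi$ is injective on $E'$ and has a Lipschitz inverse. Extend this inverse to a Lipschitz map $\Lambda:L\times\mathbb R\to L$, and put
$$\Psi(z,t):=\Lambda(Jz,t).$$
Then $\Psi$ is Lipschitz, and
$$\big(l^\sharp+A(l^\sharp)\big)\times\{t(l)\}\subset\Psi^{-1}(l)\qquad\text{for } l\in E'. \tag{3.4}$$

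Let $B$ be the set of $z$ at which $J$ is not differentiable or has a derivative of rank at most $m-2$. Wherever both derivatives exist, $\ker DJ(z)\times\{0\}\subset\ker D\Psi(z,t)$, because $\Lambda$ is Lipschitz. So $D\Psi$ has rank at most $m-1$ almost everywhere on $B\times\mathbb R$.

Apply $(F_4)$ to bounded sets and to $B\times\mathbb R$. For almost every $l$, the fiber $\Psi^{-1}(l)$ has locally finite $\mathcal H^1$ measure, and meets $B\times\mathbb R$ in an $\mathcal H^1$-null set. Choose such a point $l_0$ in $E'$. By (3.4), the compact convex set $A(l_0^\sharp)$ has finite $\mathcal H^1$ measure. It has more than one point, so it is a nondegenerate segment. Almost every point $p$ of this segment satisfies $l_0^\sharp+p\notin B$. □

### 3.4. Comparing the two sides

*Proof of Theorem 3.1.* Take $l_0,t_*,l_*$ and $p$ from Lemma 3.5. By Lemma 3.1(a), and since $\Phi(X)$ has no three collinear points, we have $S(l_*)=\{x_0,x_1\}$ with $x_1\ne x_0$. Moreover
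$$p=(1-\theta)\Phi(x_0)+\theta\Phi(x_1),\qquad0<\theta<1 .$$
Fix a chart around $x_1$, and put
$$\delta:=\Phi(x_1)-\Phi(x_0),\qquad P:=\delta^\perp=\{u\in L:\ u(x_0)=u(x_1)\}.$$
Let $Q$ be the derivative of $J$ at $z:=l_*+p$. Since $J$ is constant on $l_*+A(l_*)$, we have $Q\delta=0$. As $Q$ is monotone and has rank at least $m-1$, its kernel is $\mathbb R\delta$ and its range is $P$.

*Step 1: both points move differentiably.* Given $u\in P$, choose $\zeta$ with $Q\zeta=u$. For $\varepsilon\downarrow0$ put
$$l^\varepsilon(u):=J(z+\varepsilon\zeta)=l_*+\varepsilon u+o(\varepsilon).$$
The set $A(l^\varepsilon(u))$ contains $z+\varepsilon\zeta-l^\varepsilon(u)$, which tends to $p$. The sets $S(l^\varepsilon(u))$ accumulate only at $x_0$ and $x_1$. By Lemma 3.1(a), they must therefore contain points $x_0^\varepsilon(u)\to x_0$ and $x_1^\varepsilon(u)\to x_1$. We omit $u$ from the notation when it is fixed. By (3.2),
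$$x_0^\varepsilon=x_0+\varepsilon K_0u+o(\varepsilon),\qquad K_0u:=M_{t_*}\nabla u(x_0).$$

The point $q^\varepsilon:=(1-\theta)\Phi(x_0^\varepsilon)+\theta\Phi(x_1^\varepsilon)$ belongs to $A(l^\varepsilon)$, so $J(l^\varepsilon+q^\varepsilon)=l^\varepsilon$. Expanding this identity at $z$, we get
$$\theta\,QD\Phi(x_1)(x_1^\varepsilon-x_1)=\varepsilon\big[u-Qu-(1-\theta)QD\Phi(x_0)K_0u\big]+o\big(\varepsilon+|x_1^\varepsilon-x_1|\big).$$
The function $|\cdot-x_1|^2$, with the norm of $\mathbb R^d$, belongs to $L$. It is orthogonal to the range of $D\Phi(x_1)$, but not to $\delta$. So $\delta$ is not in that range, and $QD\Phi(x_1)$ is injective. Applying a left inverse, we find a linear map $K_1$ on $P$ such that
$$x_1^\varepsilon=x_1+\varepsilon K_1u+o(\varepsilon).$$

Define bilinear forms on $P$ by
$$b_i(u,v):=\langle D\Phi(x_i)K_iu,v\rangle=\nabla v(x_i)\cdot K_iu,\qquad i=0,1 .$$
Both are monotone, because $\langle\Phi(x_i^\varepsilon)-\Phi(x_i),\,l^\varepsilon-l_*\rangle\ge0$.

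*Step 2: $b_1-b_0$ is symmetric.* Let $u_0,u_1,\dots,u_k=u_0$ be points of $P$. Write $l^j:=l^\varepsilon(u_j)$ and $p_i^j:=\Phi(x_i^\varepsilon(u_j))$. Monotonicity of $A$ at the pairs $(l^j,p_1^j)$ and $(l^{j+1},p_0^{j+1})$ gives
$$\langle p_1^j-p_0^j,\ l^{j+1}-l^j\rangle\le\langle p_0^{j+1}-p_0^j,\ l^{j+1}-l^j\rangle .$$
Sum over $j$, and subtract $\sum_j\langle\delta,l^{j+1}-l^j\rangle=0$ from the left side. Dividing by $\varepsilon^2$ and letting $\varepsilon\downarrow0$, we obtain
$$\sum_{j=0}^{k-1}(b_1-b_0)(u_j,\,u_{j+1}-u_j)\le\sum_{j=0}^{k-1}b_0(u_{j+1}-u_j,\,u_{j+1}-u_j).$$
For $u,v\in P$, take $u_j=\cos(2\pi j/k)\,u+\sin(2\pi j/k)\,v$ and let $k\to\infty$. The right side tends to $0$, and the left side tends to
$$\pi\big[(b_1-b_0)(u,v)-(b_1-b_0)(v,u)\big].$$
This number is thus nonpositive. Exchanging $u$ and $v$ shows that it is zero.

*Step 3: the common skew part vanishes.* By Step 2, the alternating form
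$$\beta(u,v):=b_i(u,v)-b_i(v,u)$$
does not depend on $i$. Put $P_i:=\{u\in P:\nabla u(x_i)=0\}$. For $u\in P_i$ we have $b_i(\cdot,u)=0$, hence $b_i(u,\cdot)=0$ by (2.3). So $\beta(u,\cdot)=0$ for all $u\in P_0+P_1$.

Any function in $L$ can be moved into $P$ by adding a multiple of $|\cdot-x_i|^2$, and this does not change its gradient at $x_i$. Hence $u\mapsto\nabla u(x_i)$ maps $P$ onto $\mathbb R^n$, and $P_i$ has codimension $n$ in $P$. By $(B_3)$, $P_0\cap P_1$ has codimension at least $2n-1$ in $P$. Therefore $P_0+P_1$ has codimension at most one in $P$.

An alternating form on a space of dimension at most one is zero, so $\beta=0$. Thus $b_0(u,v)=\nabla v(x_0)\cdot M_{t_*}\nabla u(x_0)$ is symmetric on $P$, and $M_{t_*}$ is symmetric. This contradicts Lemma 3.2(ii). □

## 4. Abstract subdifferentials

In this section $X$ and $L$ are as in Theorem 3.1, and $Z\subset X$ is nonempty and compact. No convexity or regularity of $Z$ is required.

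**Theorem 4.1.** *For $T:Z\rightrightarrows L$ the following statements are equivalent.*

(a) *$T$ is $L$-maximal monotone and onto.*

(b) *$T=\partial_{L,Z}f$ for a proper lower semicontinuous function $f:Z\to\mathbb R\cup\{+\infty\}$.*

*The function $f$ is determined by $T$ up to an additive constant.*

*Proof.* Assume (a). By Theorem 3.1, $T$ is $L$-cyclically monotone. So $T\subset\partial_{L,Z}f$, where $f$ is proper and is a supremum of continuous functions. Maximality gives equality.

Assume (b). Each function $l-f$ attains its maximum on $Z$, so $T$ is onto. Suppose that $(x,l)\in Z\times L$ satisfies (2.1) with every pair in the graph of $T$. For $t>0$, let $x_t$ maximize $l-t|\cdot-x|^2-f$. Inequality (2.1), with $l'=l-t|\cdot-x|^2\in Tx_t$, reads $0\ge t|x_t-x|^2$. Hence $x_t=x$. Letting $t\downarrow0$ shows that $x$ maximizes $l-f$. So $T$ is maximal.

For uniqueness, put $f^*(l):=\max_Z(l-f)$. If $tl\in Tx$, then $l(x)$ is a subgradient at $t$ of the finite convex function $t\mapsto f^*(tl)$. Since $T$ is onto, it determines $f^*(l)-f^*(0)$ for every $l$. Finally, $f(x)=\sup_{l\in L}[\,l(x)-f^*(l)\,]$. This follows from lower semicontinuity, by taking $l=-j|\cdot-x|^2$ with $j\to\infty$. □

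**Corollary 4.1.** *An operator $T:Z\rightrightarrows L$ has an onto $L$-monotone extension $Z\rightrightarrows L$ if and only if it is $L$-cyclically monotone.*

*Proof.* Necessity is Theorem 3.1. Conversely, a cyclically monotone operator is contained in $\partial_{L,Z}f$ for a proper lower semicontinuous $f$, and this subdifferential is onto. □

**Remark 4.1.** Surjectivity cannot be dropped from Theorem 4.1(a) if $Z$ has three distinct points $x_1,x_2,x_3$. By $(B_1)$, a function in $L$ can take arbitrary values at these points. Choose $l_j$ with $l_j(x_j)=0$, $l_j(x_{j+1})=1$ and $l_j(x_{j-1})=-1$, with indices modulo $3$. The pairs $(x_j,l_j)$ satisfy (2.1) and violate (2.2). None of their maximal extensions is a subdifferential, and none is onto.

## 5. Quadratic families

### 5.1. Families which are not rigid

Our counterexamples rest on a hidden convexity property of problems with two constraints, of the kind familiar from the S-lemma [18]. The operator below is generated by an antisymmetric function, as in the representations of [12].

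**Proposition 5.1.** *Let $Z$ be a compact subset of a Euclidean space, and let $L$ be a vector space of functions which are continuous on $Z$. Suppose that $F=(g_1,g_2)$, with $g_1,g_2\in L$, has the following properties.*

(i) *$W:=F(Z)$ is convex and has nonempty interior in $\mathbb R^2$.*

(ii) *For each $l\in L$, the function $v_l(w):=\max\{l(x):x\in Z,\ F(x)=w\}$ is concave on $W$.*

*Then $L$ is not rigid on $Z$.*

*Proof.* Let $R$ be the counterclockwise rotation of $\mathbb R^2$ by a right angle, and put
$$Tx:=\{l\in L:\ x\text{ maximizes } l-\langle RF(x),F(\cdot)\rangle\text{ on } Z\}.$$
For $l\in Tx$ we have $l(x)-l(x')\ge-\langle RF(x),F(x')\rangle$. The right side is antisymmetric in $(x,x')$, so $T$ is $L$-monotone.

Fix $l\in L$. Since $v_l$ is concave and upper semicontinuous, the map
$$w\mapsto\operatorname{Argmax}_W\big(v_l-\langle Rw,\cdot\rangle\big)$$
has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $w$. If $F(x)=w$ and $l(x)=v_l(w)$, then $l\in Tx$. Thus $T$ is onto.

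Choose $x_1,x_2,x_3$ so that their images under $F$ form a counterclockwise triangle. The functions $l_j:=\langle RF(x_j),F(\cdot)\rangle$ belong to $Tx_j$. For this cycle, the sum in (2.2) is minus twice the area of the triangle. □

### 5.2. A characterization

For a vector space $\mathcal Q$ of symmetric $n\times n$ matrices, put
$$L_{\mathcal Q}:=\{x\mapsto\langle Gx,x\rangle+\langle b,x\rangle+c:\ G\in\mathcal Q,\ b\in\mathbb R^n,\ c\in\mathbb R\}.$$

**Theorem 5.1.** *Assume that $\mathcal Q$ contains a positive definite matrix, and that $Z\subset\mathbb R^n$ has nonempty interior. The following statements are equivalent.*

(a) *$L_{\mathcal Q}$ is rigid on $Z$.*

(b) *There are no nonzero $h,k\in\mathbb R^n$ such that $\langle Gh,k\rangle=0$ for all $G\in\mathcal Q$.*

*Proof.* After a linear change of variables, we may assume that $I\in\mathcal Q$. Then $(B_1)$ holds on $X=\mathbb R^n$. Statement (b) is $(B_2)$, and it means that $\mathcal Qh=\mathbb R^n$ for every $h\neq0$. Since $\nabla g(x)-\nabla g(x')=2G(x-x')$, it allows us to prescribe the gradient at two distinct points. This gives $(B_3)$, and (a) follows from Theorem 3.1.

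Suppose now that (b) fails for $h,k$. These vectors are orthogonal. Rescale them so that $|h|=|k|$ and so that, for some $z_0$, the set $Z$ contains the square
$$\{z_0+y_1h+y_2k:\ |y_1|,|y_2|\le1\}.$$
On this square the elements of $L_{\mathcal Q}$ are exactly the functions
$$l=c+\alpha_1y_1+\alpha_2y_2+\gamma_1y_1^2+\gamma_2y_2^2,$$
where $c,\alpha_1,\alpha_2$ are arbitrary and $(\gamma_1,\gamma_2)$ ranges over a subspace $\Gamma\subset\mathbb R^2$ containing $(1,1)$.

If $\Gamma=\mathbb R^2$, take $F=(y_1^2,y_2^2)$ on the square. Then $W=[0,1]^2$ and
$$v_l(w)=c+|\alpha_1|\sqrt{w_1}+|\alpha_2|\sqrt{w_2}+\gamma_1w_1+\gamma_2w_2 .$$
If $\Gamma=\mathbb R(1,1)$, take $F=(y_1,y_1^2+y_2^2)$ on the disc $y_1^2+y_2^2\le1$. Then $W=\{w:w_1^2\le w_2\le1\}$ and
$$v_l(w)=c+\alpha_1w_1+|\alpha_2|\sqrt{w_2-w_1^2}+\gamma_1w_2 .$$
In both cases $v_l$ is concave. By Proposition 5.1, $L_{\mathcal Q}$ is not rigid on a subset of $Z$, so (a) fails. □

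**Example 5.1.** Let $\mathcal Q$ be the space of Hankel matrices, which contains the positive definite Hilbert matrix. The equations $\langle Gh,k\rangle=0$, $G\in\mathcal Q$, say that the product of the polynomials $\sum h_it^i$ and $\sum k_it^i$ is zero. So (b) holds, and $2n-1$ quadratic forms suffice for rigidity. On the other hand, for $n\ge2$, the space of all symmetric matrices with $G_{12}=0$ violates (b), although it has codimension one.

**Corollary 5.1.** *Let $n\ge2$, and let $L$ be a vector space of polynomials on $\mathbb R^n$ which contains $|x|^2$ and is invariant under isometries. Then $L$ is rigid on $\mathbb R^n$ if and only if $L\neq L_{\mathbb RI}$.*

*Proof.* A translation invariant space of polynomials is closed under differentiation. Hence $L\supset L_{\mathbb RI}$. The space $L_{\mathbb RI}$ is not rigid, by Theorem 5.1.

Suppose that $L$ is larger. We claim that it contains a quadratic whose Hessian is not a multiple of $I$. If not, $L$ contains a polynomial of degree at least three, and hence one of degree exactly three. Its third derivative must have the form $(e,h,k)\mapsto a(e)\langle h,k\rangle$. Take $h=k$ to be a unit vector orthogonal to $e$. Symmetry of the third derivative gives $a(e)=0$ for all $e$, a contradiction.

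The orthogonal group acts irreducibly on the traceless symmetric matrices. So $L$ contains all quadratics, and Theorem 3.1 applies. □

The result for all quadratics extends to infinite dimensions on bounded sets.

**Corollary 5.2.** *Let $L$ be the space of continuous polynomials of degree at most two on a real Hilbert space. Then $L$ is rigid on every bounded set $Z$.*

*Proof.* Let $T:Z\rightrightarrows L$ be onto and $L$-monotone, and let $l_i\in Tx_i$ for $i=1,\dots,k$. Let $\Pi$ be the orthogonal projection onto a nonzero finite dimensional subspace $V$ containing the $x_i$. Put $q(x):=|x-\Pi x|^2$.

For each polynomial $l$ of degree at most two on $V$ and each $j\in\mathbb N$, choose $y_j(l)\in Z$ with $l\circ\Pi-jq\in Ty_j(l)$. By (2.1),
$$(l\circ\Pi-l_i)(y_j(l))\ge(l-l_i)(x_i)+j\,q(y_j(l)). \tag{5.1}$$
The left side is bounded in $j$, so $q(y_j(l))\to0$. Along a fixed free ultrafilter, $y_j(l)$ therefore converges in norm to a point $y(l)\in V$.

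In inequality (2.1) for $y_j(l)$ and $y_j(l')$, the terms $jq$ cancel. Together with (5.1), this shows that the pairs $(y(l),l)$ and $(x_i,l_i|_V)$ form a monotone operator on $V$. It is onto the quadratic polynomials on $V$, so Theorem 3.1 gives (2.2). □

### 5.3. Two further examples

**Example 5.2.** Let $N\ge2$, and let $X$ be the manifold of rank-one orthogonal projections of $\mathbb R^N$, of dimension $n=N-1$. Let $L$ consist of the functions $xx^{\top}\mapsto\langle Gx,x\rangle$, where $|x|=1$ and $G$ is symmetric.

The trace and the Frobenius norm are constant on $X$, so $(B_1)$ holds. Matrices with $Gx=0$ give arbitrary Hessians at $xx^\top$, so $(B_2)$ holds. For independent unit vectors $x,x'$, write
$$Gx=\lambda x+w,\qquad Gx'=\lambda'x'+w',\qquad w\perp x,\quad w'\perp x'.$$
The only restriction on these data is
$$(\lambda-\lambda')\langle x,x'\rangle+\langle w,x'\rangle-\langle w',x\rangle=0 .$$
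This is one linear equation on $(\lambda-\lambda',w,w')$, so $(B_3)$ holds. By Theorem 3.1, *every monotone map from the space of real symmetric $N\times N$ matrices to the rank-one projections is cyclically monotone.*

*The Hermitian analogue is false for every $N\ge2$.* Let $Z$ be the set of rank-one projections of $\mathbb C^N$. Put $F(y):=(\operatorname{tr}G_1y,\operatorname{tr}G_2y)$, where $G_1,G_2,I$ are linearly independent Hermitian matrices. We check the hypotheses of Proposition 5.1 by the usual argument for the Toeplitz–Hausdorff theorem.

Any two points of $Z$ project onto lines in a common two-dimensional complex subspace. The projections onto lines in that subspace form a round sphere in a three-dimensional affine space. Through a convex combination of the two points there is a line in this affine space on which $F$ is constant. Moving along it in a direction in which a given linear function $l$ does not decrease, we reach the sphere. Hence $F(Z)$ is convex and $v_l$ is concave. By the choice of $G_1,G_2$, the set $F(Z)$ does not lie in a line. So Proposition 5.1 applies.

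The operator obtained is onto. If we select one preimage for each Hermitian matrix, keeping the three pairs of the violated cycle, we get a monotone map which is not cyclically monotone.

**Example 5.3.** Let $L$ be the convex cone of concave quadratic polynomials on $\mathbb R^2$, which is a planar version of the family in [6, Example 3.5]. With $R$ as above, put
$$Tx:=\{l\in L:\ \nabla l(x)=x+Rx\}.$$
Concavity gives $l(x)-l(x')\ge\langle x+Rx,x-x'\rangle$ for $l\in Tx$, so $T$ is $L$-monotone. It is onto, because $I+R-\nabla^2l$ is invertible for every $l\in L$. Its linear elements form the graph of $I+R$, which is not cyclically monotone. Thus Theorem 3.1 fails if we only require the range of $T$ to contain the concave quadratics. In its proof, the segments $l_0+tg_{x_0}$ run in the direction of convex functions, and they may leave this cone.
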